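# Smoothing of Kolmogorov PDEs without the curse of dimensionality: Krylov–Safonov estimates under a Hilbert–Schmidt bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper proves a Krylov–Safonov theorem whose constants do not depend on the dimension. It concerns bounded solutions, on the whole space, of Kolmogorov PDEs with measurable coefficients. The diffusion matrix is uniformly elliptic and stays at a bounded, but arbitrarily large, Hilbert–Schmidt distance from the identity. The drift is a bounded field plus a symmetric dissipative linear term of any size. We obtain a spatial Hölder estimate and a Harnack inequality with a power, and both extend to equations in Hilbert space. They follow from an exact representation of the time-averaged law of the diffusion by a Gaussian law and a weight. The Hilbert–Schmidt scale cannot be enlarged: for diffusion matrices between $I$ and $(1+\delta)I$, $0<\delta\le1$, the best Hölder exponent stays away from zero if and only if $\delta^2d$ stays bounded.

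**Keywords.** Kolmogorov PDEs, Curse of dimensionality, Krylov–Safonov theorem, Harnack inequality, Optimal transport

## 1 Introduction

Many recent works solve high-dimensional Kolmogorov partial differential equations (PDEs) with bounds that grow at most polynomially in the dimension $d$ (see [4][10][13] for instance). Takahashi and Yamada (2023) [26] treat a nonlinear, uniformly elliptic diffusion coefficient through the approximation

$$E[f(X_t)]\approx E[f(\bar X_t)\mathcal M_t], \tag{1.1}$$

where $\bar X_t$ is Gaussian and $\mathcal M_t$ is a Malliavin weight. Their analysis turns on how the weights depend on $d$, when the variation of the diffusion matrix is measured in the Frobenius (Hilbert–Schmidt) norm. This raises a basic question. To what extent does ellipticity alone make a diffusion comparable with a Gaussian process, and smooth the solution of the PDE, uniformly in $d$?

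Malliavin weights cannot answer it, because they contain derivatives of the coefficients. This matters for nonlinear problems, which [26] names as a further goal. In a Bellman equation, for example, the effective diffusion matrix depends on the unknown Hessian and has no a priori regularity. In a fixed dimension the answer is the theorem of Krylov and Safonov (1980) [16]; see also Fabes and Stroock (1984) [9] for the comparison of measures. However, the classical proof uses an $L^{d+1}$ estimate and a covering by cubes, and neither survives as $d\to\infty$.

The dimension-free smoothing results known to us require continuity or smallness. Gradient estimates and Wang's Harnack inequality hold for Lipschitz diffusion coefficients [20][28][29], and Schauder theory in Hilbert space treats Hölder coefficients [2][5]. Entropy bounds between diffusions with different, regular diffusion matrices are given in [22]. For discontinuous coefficients, Cordes-type conditions [7] and reflection couplings [19][21] require the oscillation of the matrix to lie below a fixed threshold. The dependence of Hölder exponents on the ellipticity ratio is studied in [14] and, in divergence form, in [11]. The classical Harnack inequality can fail in infinite dimension [3].

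In the current paper we remove both continuity and smallness. Suppose that the diffusion matrix satisfies

$$\mathcal D(a):=\operatorname{tr}(a-I)-\log\det a\le\kappa \tag{1.2}$$

for some $\kappa\ge1$. This amounts to uniform ellipticity together with a bound on $\|a-I\|_{HS}$. Let the drift be $-Ax+b$, with $A$ symmetric and nonnegative and $T|b|^2\le\kappa$. We show that, after averaging in time, (1.1) holds exactly, with a weight whose entropy and one negative moment are bounded in terms of $\kappa$ alone (Theorem 1). We deduce that every solution $0\le u\le1$ of the backward equation on $[0,T]\times\mathbb R^d$ satisfies

$$|u(0,x)-u(0,y)|\le\Big(\frac{2|x-y|^2}{T}\Big)^{\alpha/2},\qquad u(0,x)\le e^{1+|x-y|^2/T}\,u(0,y)^{1/q}, \tag{1.3}$$

where $\alpha$ and $q$ depend only on $\kappa$ (Theorem 2). The case $d=\infty$ is included. To our knowledge this is the first Krylov–Safonov theorem in infinite dimension without a smallness condition. A bound on the ellipticity ratio cannot replace (1.2): for every fixed ratio above one, the Hölder exponent is exponentially small in $d$ (Theorem 3).

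The proof replaces both classical steps. In place of the $L^{d+1}$ estimate we prove an entropy bound by differentiating a Wasserstein distance. The computation follows the transport proofs of Gaussian inequalities [6] and the theory of gradient flows [1]. A Brenier map is also tested against a positive tensor in Serre (2018) [24]. In place of the covering by cubes we prove a growth lemma for sets in Gaussian space-time (Lemma 1), which is the main new step. It uses Gaussian concentration and a square function in the spirit of Stein (1970) [25]. The iteration that joins the two steps is that of [16].

Section 2 collects notation and known facts. Section 3 states the results, and Section 4 proves them. Section 5 gives applications, and Section 6 concludes.

## 2 Preliminaries

Let $d\in\mathbb N\cup\{\infty\}$, and let $\mathbb H$ be $\mathbb R^d$ or $\ell^2$, with Euclidean norm $|\cdot|$. We write $\Pi_n$ for the projection on the first $n$ coordinates. The letter $C$ denotes absolute constants, which may change from line to line.

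### 2.1 The Gaussian reference process

Fix $A=\operatorname{diag}(\lambda_j)$ with $\lambda_j\ge0$. If $d=\infty$, assume $\sum_j(1+\lambda_j)^{-1}<\infty$. None of our constants depends on $A$, and $A=0$ is allowed for finite $d$. The solution of $dY_t=-AY_tdt+dB_t$, $Y_0=x$, has the law

$$\gamma_t^x=N(e^{-tA}x,Q_t),\qquad Q_t=\int_0^te^{-2sA}ds .$$

Coordinatewise one checks that

$$Q_t\le tI,\qquad Q_t^{-1}-2A=e^{-2tA}Q_t^{-1}\le t^{-1}I. \tag{2.1}$$

Hence the Cameron–Martin formula and the Cauchy–Schwarz inequality give

$$\gamma_t^x(\Gamma)^2\le e^{|x-y|^2/t}\gamma_t^y(\Gamma). \tag{2.2}$$

If $\nu$ is Gaussian with covariance at most $vI$ and $\nu(\Gamma)\ge1/2$, then (see [17])

$$\nu(\operatorname{dist}(\cdot,\Gamma)\ge r)\le e^{-r^2/(2v)}. \tag{2.3}$$

We also use that the one-sided Hardy–Littlewood maximal operators have norm at most $2$ on $L^2(\mathbb R)$.

### 2.2 Entropy and transport

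Relative entropy $\operatorname{Ent}(\mu|\nu)$ is jointly lower semicontinuous under weak convergence. On $\ell^2$ it is the increasing limit of the entropies of the projections. For every Borel set $\Gamma$,

$$\mu(\Gamma)\log\frac1{\nu(\Gamma)}\le\operatorname{Ent}(\mu|\nu)+\log2. \tag{2.4}$$

For a positive definite matrix $a$ we have $\mathcal D(a)=2\operatorname{Ent}(N(0,a)|N(0,I))$. The function $\mathcal D$ is convex and decreases on passing to a principal submatrix. For $d=\infty$ we define $\mathcal D(a)$ as the supremum over finite principal submatrices. Inspecting eigenvalues shows that, for $\kappa\ge1$,

$$\mathcal D(a)\le\kappa\ \Longrightarrow\ e^{-2\kappa}I\le a\le4\kappa I,\quad\|a^{1/2}-I\|_{HS}^2\le\kappa . \tag{2.5}$$

Conversely, if $a\ge\lambda I$ with $0<\lambda\le1$, then

$$\mathcal D(a)\le\|a-I\|_{HS}^2/(2\lambda). \tag{2.6}$$

We denote the Wasserstein distances by $W_1$ and $W_2$. We use two facts on probability densities on $\mathbb R^d$, $d<\infty$, with finite second moments.

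**(T1)** The $W_2$-optimal coupling of $\rho$ and $\rho'$ is $(\xi,\nabla\varphi(\xi))$ with $\varphi$ convex. Moreover $\rho=\rho'(\nabla\varphi)\det D^2\varphi$ holds $\rho$-a.e. Here $D^2\varphi$ is the absolutely continuous part of the distributional Hessian, whose singular part is nonnegative (Theorems 2.12 and 4.8 of [27]).

**(T2)** Let $\rho_t,\rho'_t$ be weakly continuous and solve continuity equations with velocities $v_t,v_t'$ that are square integrable for $\rho_t\,dt$ and $\rho'_t\,dt$. Then $W_2^2(\rho_t,\rho_t')$ is absolutely continuous. For a.e. $t$ its derivative is at most $2E\langle\xi-\xi',v_t(\xi)-v_t'(\xi')\rangle$, where $(\xi,\xi')$ is optimal.

Indeed, by Theorem 8.2.1 of [1], $\rho_t$ is the law of an absolutely continuous curve in $L^2$ with velocity $v_t$. Thus $W_2(\rho_{t+h},(\mathrm{id}+hv_t)_\#\rho_t)=o(h)$ for a.e. $t$, and likewise for $\rho'$.

## 3 Main result

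### 3.1 Representation by a Gaussian law and a weight

Let $(X_t)_{t\ge s}$ be an adapted $\mathbb H$-valued process, on some filtered probability space, with

$$dX_t^j=(-\lambda_jX_t^j+b_t^j)\,dt+dM_t^j,\qquad d\langle M^i,M^j\rangle_t=a_t^{ij}dt,\qquad X_s=x. \tag{3.1}$$

The $M^j$ are continuous local martingales, and $a,b$ are progressively measurable.

**Assumption 1.** *For a constant $\kappa\ge1$, almost surely,*

1. *$\mathcal D(a_t)\le\kappa$ for all $t\ge s$;*
2. *$\int_s^\infty|b_t|^2dt\le\kappa$.*

We call such a process *admissible from $(s,x)$*. A process on $[s,T]$ is continued after $T$ with $a=I$ and $b=0$. No Markov property is assumed, so $\Pi_nX$ is admissible whenever $X$ is.

**Proposition 1** (Entropy bound)**.** *Let $d<\infty$. Let $X$ satisfy (3.1) with $s=0$, Assumption 1.1, and $E\int_0^T|b_t|^2dt<\infty$. Then*

$$\frac1T\int_0^T\operatorname{Ent}(\operatorname{Law}(X_t)\,|\,\gamma_t^x)\,dt\le4\kappa+4E\int_0^T|b_t|^2dt. \tag{3.2}$$

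**Theorem 1** (Exact weight)**.** *Let $d\le\infty$ and let $X$ be admissible from $(0,x)$. Let $S$ be an independent uniform variable on $[T/2,T]$. Let $\bar\mu$ and $\bar\gamma^x$ be the laws of $(S,X_S)$ and $(S,Y_S)$, where $Y_0=x$. Then, with $N=e^{C\kappa}$,*

$$\bar\mu(G)\ge\big(\bar\gamma^x(G)/2\big)^N\quad\text{for every Borel set }G. \tag{3.3}$$

*Moreover, there is a weight $\mathcal M=\mathcal M(S,Y_S)>0$ such that, for all bounded Borel $f$,*

$$E[f(S,X_S)]=E[f(S,Y_S)\mathcal M],\qquad E[\mathcal M\log\mathcal M]\le16\kappa,\qquad E[\mathcal M^{-1/(2N)}]\le3. \tag{3.4}$$

**Remark 1.** The path laws of $X$ and $Y$ are in general mutually singular, so $\mathcal M$ does not come from Girsanov's theorem. Averaging in time is necessary, since the law at a fixed time can be singular even for $d=1$ [8].

### 3.2 Hölder estimate and Harnack inequality

A bounded Borel function $u$ on $[0,T]\times\mathbb H$ is called a *solution* if, for every $(s,x)$, there is an admissible process from $(s,x)$ such that $u(t,X_t)$, $s\le t\le T$, is a martingale.

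For $d<\infty$ this includes every bounded classical solution of

$$\partial_tu+\tfrac12\operatorname{tr}(a(t,x)D^2u)+\langle b(t,x)-Ax,Du\rangle=0, \tag{3.5}$$

where $a,b$ are Borel, $\mathcal D(a)\le\kappa$ and $T|b|^2\le\kappa$. Indeed, after the substitution $x\mapsto e^{tA}x$ the associated equation has a weak solution by Theorem 2.6.1 of [15], and Itô's formula applies. For any $d$, the definition also includes $u(t,x)=E[f(X_T^{t,x})]$ for a measurable Markov family of admissible processes and a bounded Borel $f$.

**Theorem 2** (Krylov–Safonov estimates without the curse of dimensionality)**.** *There is an absolute constant $C$ such that the following holds with $\alpha=\exp(-e^{C\kappa})$ and $q=e^{C\kappa}$. For every $d\le\infty$, every solution $0\le u\le1$, all $s<T$ and all $x,y\in\mathbb H$,*

$$|u(s,x)-u(s,y)|\le\Big(\frac{2|x-y|^2}{T-s}\Big)^{\alpha/2}, \tag{3.6}$$

$$u(s,x)\le\exp\Big(1+\frac{|x-y|^2}{T-s}\Big)\,u(s,y)^{1/q}. \tag{3.7}$$

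**Remark 2.** The hypotheses of [26] bound derivatives of the diffusion coefficient, whereas Assumption 1 bounds its global oscillation. Neither kind of bound implies the other, and no estimate from [26] is used here.

### 3.3 The threshold for the curse of dimensionality

Let $d<\infty$ and $0<\delta\le1$. Consider all semigroups $P_t$ generated by $\frac12\operatorname{tr}(a(x)D^2)$ with $a\in C_b^\infty$ and $I\le a\le(1+\delta)I$. Let $\alpha^*(d,\delta)$ be the supremum of those $\alpha\le1$ for which all of them satisfy

$$|P_tf(x)-P_tf(y)|\le C_{d,\delta,\alpha}\|f\|_\infty\big(|x-y|/\sqrt t\big)^\alpha \tag{3.8}$$

for all $t>0$, $x,y$ and bounded Borel $f$.

**Theorem 3.** *There are absolute constants $c,C>0$ such that*

$$\exp\big(-e^{C(1+\delta^2d)}\big)\le\alpha^*(d,\delta)\le e^{1-c\delta^2d}.$$

*In particular, along any sequence of pairs $(d,\delta)$, the exponent $\alpha^*$ stays away from zero if and only if $\delta^2d$ stays bounded.*

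## 4 Proofs of Proposition 1 and Theorems 1, 2 and 3

The arguments proceed as follows.

- Proposition 1: differentiate the distance $W_2$ to the Gaussian law. The entropy appears with a favorable sign.
- Theorem 1: enlarge a set $G$ to a set $G^+$. Its Gaussian measure grows by a fixed factor (Lemma 1), while the time that $X$ spends in it grows by at most a fixed factor (Lemma 2). Then iterate.
- Theorem 2: interpolate between total variation and $W_1$ for (3.6), and tilt the law of $X$ by $u$ for (3.7).
- Theorem 3: split the coordinates into two blocks and let the longer block diffuse faster.

In Sections 4.1–4.3 we subtract $e^{-tA}x$ and assume $x=0$.

### 4.1 Proof of Proposition 1

Fix $h>0$ and let $\zeta\sim\gamma_h^0$ be independent of everything else. Let $g_t$ be the density of $e^{-tA}\zeta$, and put $\hat X_t=X_t+e^{-tA}\zeta$. Define

$$\rho_t(z)=E[g_t(z-X_t)],\qquad\Sigma_t(z)=E[a_tg_t(z-X_t)],\qquad\bar b_t(z)=E[b_t\,|\,\hat X_t=z].$$

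Then $\rho_t$ is the density of $\hat X_t$, and $\rho_t,\Sigma_t$ are smooth in $z$. By convexity, $\mathcal D(\Sigma_t/\rho_t)\le\kappa$. By Itô's formula, $\rho_t$ solves the continuity equation with velocity

$$v_t(z)=-Az+\bar b_t(z)-\frac{\operatorname{div}\Sigma_t(z)}{2\rho_t(z)}.$$

This velocity is square integrable, because $\operatorname{div}\Sigma_t/\rho_t$ is the conditional expectation of $a_t\nabla\log g_t(e^{-tA}\zeta)$ given $\hat X_t$.

Write $\tau=t+h$ and $|z|_Q^2=\langle z,Q_\tau^{-1}z\rangle$. The curve $\gamma_\tau^0$ has velocity $-Az+\frac12Q_\tau^{-1}z$. Put

$$w(t)=W_2^2(\rho_t,\gamma_\tau^0),\qquad e(t)=\operatorname{Ent}(\rho_t|\gamma_\tau^0).$$

Then $w(0)=0$. Also $e(t)<\infty$, since $\rho_t$ is bounded and has a second moment. Let $(\xi,\xi')=(\xi,\nabla\varphi(\xi))$ be the optimal coupling. By (T2),

$$\begin{aligned}w'\le{}&-2E\langle A(\xi-\xi'),\xi-\xi'\rangle+2\sqrt{w\,E|b_t|^2}\\&-\int\langle z-\nabla\varphi,\operatorname{div}\Sigma_t\rangle\,dz-E\langle\xi-\xi',Q_\tau^{-1}\xi'\rangle .\end{aligned}\tag{4.1}$$

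We integrate the third term by parts and discard the singular part of the Hessian. This bounds it by $\int\operatorname{tr}(\Sigma_t(I-D^2\varphi))dz$. A cutoff justifies the step, since $\Sigma_t/\rho_t$ is bounded and both $\nabla\varphi$ and $\operatorname{div}\Sigma_t/\rho_t$ lie in $L^2(\rho_t)$.

For positive definite $a$ and $V$ we have $\log\det(aV)\le\operatorname{tr}(aV)-d$, that is,

$$\operatorname{tr}(a(I-V))\le\mathcal D(a)-\log\det V.$$

By (T1),

$$E\log\det D^2\varphi(\xi)=e(t)-\tfrac12E|\xi|_Q^2+\tfrac12E|\xi'|_Q^2 .$$

Hence the second line of (4.1) is at most $\kappa-e(t)+\frac12E|\xi-\xi'|_Q^2$. By (2.1), $\frac12Q_\tau^{-1}-2A\le(2\tau)^{-1}I$. Therefore

$$w'+e\le\kappa+\frac w{2\tau}+2\sqrt{w\,E|b_t|^2}\le\kappa+\frac{3w}{4\tau}+4\tau E|b_t|^2 .$$

We multiply by $\tau^{-3/4}$, integrate, and use $w(0)=0\le w(T)$. This gives

$$(T+h)^{-3/4}\int_0^Te(t)\,dt\le4(T+h)^{1/4}\Big(\kappa+E\int_0^T|b_t|^2dt\Big).$$

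Letting $h\to0$, lower semicontinuity and Fatou's lemma give (3.2). □

### 4.2 A growth lemma in Gaussian space-time

Let $d<\infty$. For an open set $G\subset(0,\infty)\times\mathbb R^d$ with time sections $G_t$, put

$$m(G)=\int_0^\infty\gamma_t^0(G_t)\frac{dt}t,\qquad F(t,x,\ell)=\frac3\ell\int_{te^{2\ell/3}}^{te^\ell}\gamma_{t'-t}^x(G_{t'}^c)\frac{dt'}{t'}.$$

Thus $F$ is the probability that the reference process started from $(t,x)$ lies outside $G$ at a random later time. It is continuous in $(t,x,\ell)$.

Given $\epsilon$ and $R$, let $G^+$ consist of $G$ and of all $(t,x)$ for which there are $\ell\in(0,1]$ and $x'$ with

$$|x-x'|<R\sqrt{\ell t},\qquad F(t,x',\ell)<\epsilon. \tag{4.2}$$

The set $G^+$ is open.

**Lemma 1.** *For every $\epsilon\in(0,1/2)$ there are $R\le\epsilon^{-C}$ and $\eta\in[\epsilon^C,1]$, depending only on $\epsilon$, with the following property. If $G$ is open and $0<m(G)<\infty$, then at least one of the following holds:*

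*(a) $m(G^+)\ge(1+\eta)m(G)$;*

*(b) $\int_{t_0}^{et_0}\gamma_t^0(G_t^c)\,dt/t\le\epsilon$ for some $t_0>0$.*

*Proof of Lemma 1.* Suppose that (a) fails. We look backward in time from a typical point of $G$ and show, by induction on the scale, that $G$ has high density at all scales up to a large one.

*Step 1: Normalization.* The process $Z_s=Q_{e^s}^{-1/2}Y_{e^s}$, $s\in\mathbb R$, is Markov with standard Gaussian marginal $\gamma$. In these coordinates $m=ds\otimes\gamma$. For $s<s'$, the correlation of $Z_s^j$ and $Z_{s'}^j$ is

$$\exp\Big(-\int_s^{s'}\omega(\lambda_je^v)\,dv\Big),\qquad\omega(z)=\frac z{1-e^{-2z}},\quad\omega(0)=\frac12 .$$

Hence the forward and backward transitions between $s$ and $s'$ are given by the same Mehler operator $U_{s,s'}$. It multiplies the Hermite polynomial with multi-index $n$ by $\exp(-\int_s^{s'}\omega_n)$, where $\omega_n(v)=\sum_jn_j\omega(\lambda_je^v)$. Each $\omega_n$ is nondecreasing, and $\omega_n\ge1/2$ for $n\neq0$.

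Let $f_s$ and $g_s$ be the indicators of the sections of $G$ and $G^+\setminus G$ in these coordinates. For a small $c>0$, chosen below, put

$$\tau_k=(1+c)^k,\qquad J_k=[\tau_k,\tau_{k+1}],\qquad k\in\mathbb Z.$$

At a point $(s,y)$ define, for $\tau>\tau'>0$,

$$\phi(\tau)=1-U_{s-\tau,s}f_{s-\tau}(y),\qquad\psi(\tau)=U_{s-\tau,s}g_{s-\tau}(y),$$

$$\Delta(\tau,\tau')=\big(U_{s-\tau,s}U_{s-\tau,s-\tau'}-U_{s-\tau',s}\big)f_{s-\tau'}(y).$$

Let $\phi_k$ and $\psi_k$ be the averages of $\phi$ and $\psi$ over $J_k$. Let $\Delta_k$ be the average of $\Delta^2$ over $J_{k+1}\times J_k$.

*Step 2: Two integral bounds.* Take $(\tau,\tau')\in J_{k+1}\times J_k$ and put $s'=s-\tau'$. Then $\tau-\tau'\le3c\tau_k$. Since $\omega_n$ is nondecreasing, the Hermite multiplier in $\Delta$ has absolute value

$$e^{-\int_{s'}^{s'+\tau'}\omega_n}\Big(1-e^{-2\int_{s'-(\tau-\tau')}^{s'}\omega_n}\Big)\le6c\,\tau_k\omega_n(s')\,e^{-\tau_k\omega_n(s')}.$$

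For every $z\ge0$ we have $\sum_k(\tau_kz)^2e^{-2\tau_kz}\le C/c$. Parseval's identity and integration in $s'$ therefore give

$$\int\sum_k\Delta_k\,dm\le C_0\,c\,m(G) \tag{4.3}$$

with an absolute constant $C_0\ge1$.

Let $g^*$ be the backward maximal function of the random function $s\mapsto g_s(Z_s)$. Then $\sup_k\psi_k\le(2/c)E[g^*(s)\,|\,Z_s=y]$. The maximal inequality along each path gives

$$\int\sup_k\psi_k^2\,dm\le16c^{-2}m(G^+\setminus G)\le16c^{-2}\eta\,m(G). \tag{4.4}$$

We now choose

$$\epsilon_1=\frac\epsilon{12},\quad c=\frac{\epsilon\epsilon_1^3}{24C_0},\quad\eta=\frac{\epsilon\epsilon_1^2c^2}{1152},\quad R^2=\frac8c\log\frac3{\epsilon_1},\quad L=2\log\frac4\epsilon .$$

Note that $3c(L+1)\le1$. Call a point of $G$ *good* if $\sum_k\Delta_k\le\epsilon_1^3/3$ and $\sup_k\psi_k\le\epsilon_1/3$. By (4.3) and (4.4), the good points have measure at least $(1-\epsilon/4)m(G)$.

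*Step 3: Induction on the scale.* Fix a good point $(s,y)$. We claim that $\phi_k\le\epsilon_1$ whenever $\tau_k\le L+1$. Since $G$ is open, $\phi_k\to0$ as $k\to-\infty$. It remains to show that $\phi_k\le\epsilon_1$ and $\tau_k\le L+1$ imply $\phi_{k+1}\le\epsilon_1$.

Consider $\tau\in J_{k+1}$ such that the average of $|\Delta(\tau,\cdot)|$ over $J_k$ is at most $\epsilon_1$. This excludes a fraction at most $\Delta_k/\epsilon_1^2\le\epsilon_1/3$ of $J_{k+1}$. Put

$$t=e^s,\qquad t_1=e^{s-\tau},\qquad\ell=\tau-\tau_k\in[c\tau_k,3c\tau_k]\subset(0,1].$$

Let $\nu$ be the law of $Y_{t_1}$ given $Z_s=y$. Then $\int F(t_1,\cdot,\ell)\,d\nu$ is the average of the nonnegative function $\phi(\tau')-\Delta(\tau,\tau')$ over $\tau'\in[\tau_k,\tau_k+\ell/3]$. This interval lies in $J_k$ and covers at least a third of it. Hence

$$\int F(t_1,\cdot,\ell)\,d\nu\le3(\phi_k+\epsilon_1)\le\frac\epsilon2,\qquad\text{so}\qquad\nu\big(F(t_1,\cdot,\ell)<\epsilon\big)\ge\frac12 .$$

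The measure $\nu$ is Gaussian, with covariance

$$Q_{t_1}Q_{t-t_1}Q_t^{-1}\le\min(t_1,t-t_1)I\le2\tau t_1I\le(4\ell t_1/c)I.$$

By (2.3) and (4.2), $\nu$ gives mass at most $e^{-cR^2/8}=\epsilon_1/3$ to the complement of $G_{t_1}^+$. Therefore $\phi(\tau)\le\epsilon_1/3+\psi(\tau)$.

For the excluded $\tau$ we use $\phi\le1$. Averaging over $J_{k+1}$ gives $\phi_{k+1}\le2\epsilon_1/3+\psi_{k+1}\le\epsilon_1$, as claimed.

*Step 4: The largest scale.* The intervals $J_k$ that meet $[L,L+1]$ have total length at most $2$. Hence $\int_L^{L+1}\phi\le2\epsilon_1$ at every good point, and

$$\int_{\mathbb R}\int_L^{L+1}\langle f_s,U_{s-\tau,s}f_{s-\tau}\rangle_{L^2(\gamma)}\,d\tau\,ds\ge(1-\epsilon/2)\,m(G).$$

Since $\omega_n\ge1/2$ for $n\ne0$, the integrand is at most

$$\gamma(f_s)\gamma(f_{s-\tau})+\frac\epsilon4\|f_s\|_2\|f_{s-\tau}\|_2 .$$

The double integral is therefore at most

$$m(G)\Big(\sup_{s_0}\int_{s_0}^{s_0+1}\gamma(f_s)\,ds+\frac\epsilon4\Big).$$

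So the supremum is at least $1-3\epsilon/4$, and (b) holds. □

### 4.3 Proof of Theorem 1

First let $d<\infty$. Take $\epsilon=e^{-50\kappa}$ and the corresponding $R,\eta$ from Lemma 1. Put

$$p=\tfrac1{12}\exp\big(-e^{2\kappa}(2\kappa+3R^2)\big),\qquad\mu(G)=\int_0^\infty P(X_t\in G_t)\frac{dt}t .$$

**Lemma 2.** *For every open $G$ we have $\mu(G^+)\le4p^{-2}\mu(G)$. If $G$ satisfies (b), then $\mu(G)\ge p$.*

*Proof of Lemma 2.* We begin with a general estimate. Let $\tilde X$ satisfy (3.1) and Assumption 1.1, with $\tilde X_0=x'$ and with a drift $\tilde b$ such that $\int|\tilde b|^2\le2\kappa+3R^2$. Let $\sigma\in[0,r]$ be an independent time with density at most $6/r$. Suppose that the reference process started from $x'$ satisfies $P((\sigma,Y_\sigma)\notin\Gamma)\le\epsilon$. We claim that

$$P((\sigma,\tilde X_\sigma)\in\Gamma)\ge3p. \tag{4.5}$$

Remove $\tilde b$ by Girsanov's theorem. By (2.5), the new measure $\tilde P$ satisfies $E[(d\tilde P/dP)^2]\le1/(12p)$. By Proposition 1, the law of $(\sigma,\tilde X_\sigma)$ under $\tilde P$ has entropy at most $24\kappa$ relative to that of $(\sigma,Y_\sigma)$. Thus (2.4) gives $\tilde P((\sigma,\tilde X_\sigma)\in\Gamma)\ge1/2$, and the Cauchy–Schwarz inequality gives (4.5).

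If (b) holds, apply (4.5) to $X$, with $r=et_0$ and with $\sigma$ of law $dt/t$ on $[t_0,et_0]$. This proves the second assertion.

For the first, fix $t>0$ and $(\ell,x')$ with $\ell\le1$ and $F(t,x',\ell)<\epsilon$. Condition on any event in $\mathcal F_t$ of positive probability on which $|X_t-x'|<R\sqrt{\ell t}$. With $r_0=2\ell t/3$, put

$$\tilde X_h=X_{t+h}+(1-h/r_0)_+\,e^{-hA}(x'-X_t).$$

This process starts from $x'$ and equals $X_{t+h}$ for $h\ge r_0$. Its drift is

$$\tilde b_h=b_{t+h}-r_0^{-1}1_{\{h<r_0\}}e^{-hA}(x'-X_t),$$

so that $\int|\tilde b|^2\le2\kappa+3R^2$.

Let $\sigma=t(e^v-1)$ with $v$ uniform on $[2\ell/3,\ell]$, and let $r=2\ell t$. Then $r_0\le\sigma\le r$, and $\sigma$ has density at most $6/r$. By (4.5), the conditional probability that $(t+\sigma,X_{t+\sigma})\in G$ is at least $3p$.

Now consider the forward maximal function

$$\chi^*(t)=\sup_{\ell>0}\frac1\ell\int_0^\ell1_G(te^v,X_{te^v})\,dv .$$

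In (4.2) it suffices to use rational $(\ell,x')$, and $\chi^*(t)=1$ when $X_t\in G_t$. We have thus shown that $E[\chi^*(t)|\mathcal F_t]\ge p$ on $\{X_t\in G_t^+\}$. The maximal inequality in the variable $\log t$ gives

$$p^2\mu(G^+)\le E\int\chi^*(t)^2\,\frac{dt}t\le4\mu(G).\qquad\square$$

Let $G\subset(T/2,T)\times\mathbb R^d$ be open and nonempty. Define $G^0=G$ and $G^{k+1}=(G^k)^+$. Each enlargement extends the time range backward by a factor at most $e$, and never forward. Hence $m(G^k)\le k+1$.

By Lemma 1, some $G^k$ therefore satisfies (b). For the first such $k$,

$$(1+\eta)^km(G)\le k+1\le\frac4\eta(1+\eta)^{k/2},\qquad\text{so}\qquad k\le\frac4\eta\log\frac4{\eta\,m(G)} .$$

Lemma 2 gives $\mu(G)\ge p(p^2/4)^k$. We have $\bar\mu(G)\ge\mu(G)$ and $m(G)\ge\bar\gamma^0(G)/2$. Both $1/\eta$ and $\log(1/p)$ are at most $e^{C\kappa}$. This proves (3.3) for open sets, and outer regularity extends it to Borel sets.

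If $d=\infty$, we apply this result to $\Pi_nX$ and approximate $G$ by cylinder sets in the measure $\bar\mu+\bar\gamma^0$.

Proposition 1, applied to the projections, gives $\operatorname{Ent}(\bar\mu|\bar\gamma^0)\le16\kappa$. Let $\mathcal M=d\bar\mu/d\bar\gamma^0$. Applying (3.3) to $\{\mathcal M\le z\}$ gives $\bar\gamma^0(\mathcal M\le z)\le2z^{1/N}$. Therefore

$$E[\mathcal M^{-1/(2N)}]\le\int_0^\infty\min(1,2v^{-2})\,dv\le3.\qquad\square$$

### 4.4 Proof of Theorem 2

*The Hölder estimate.* Let $0<r=|x-y|^2\le(T-s)/2$. Take processes from $(s,x)$ and $(s,y)$ along which $u$ is a martingale. Denote their marginals by $\rho_t^x,\rho_t^y$. Denote by $\bar\mu^x,\bar\mu^y$ their space-time laws at a uniform time in $[s+r/2,s+r]$, and by $\bar\gamma^x,\bar\gamma^y$ the corresponding Gaussian laws.

Put $c_0=e^{-5N}$, and let $G$ be a Borel set. If $\bar\gamma^x(G)\ge1/2$, then (2.2) gives $\bar\gamma^y(G)\ge e^{-2}/4$, and (3.3) gives $\bar\mu^y(G)\ge c_0$. Otherwise (3.3) gives $\bar\mu^x(G^c)\ge c_0$. In both cases $\bar\mu^x(G)-\bar\mu^y(G)\le1-c_0$. Thus

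$$\frac2r\int_{s+r/2}^{s+r}\theta_t\,dt\le1-c_0,\qquad\theta_t:=\sup_\Gamma|\rho_t^x(\Gamma)-\rho_t^y(\Gamma)|. \tag{4.6}$$

Next, for $d<\infty$, drive $Y$ by the Brownian motion $\int a^{-1/2}dM$, with the same initial point as $X$. By (2.5) and Assumption 1.2, $E|X_t-Y_t|\le2\sqrt{\kappa(t-s)}$. Hence

$$W_1(\rho_t^x,\rho_t^y)\le|x-y|+4\sqrt{\kappa r}\le5\sqrt\kappa\,|x-y|,\qquad s\le t\le s+r. \tag{4.7}$$

For $d=\infty$ the same bound follows from the projections.

When $\theta_t>0$, write $\rho_t^x-\rho_t^y=\theta_t(\pi-\pi')$ with probability measures $\pi,\pi'$. By Kantorovich–Rubinstein duality,

$$W_1(\pi,\pi')=W_1(\rho_t^x,\rho_t^y)/\theta_t. \tag{4.8}$$

For $h>0$ let

$$K_h=\sup_{t<T,\ z,z'}\frac{(T-t)^{\alpha/2}\,|u(t,z)-u(t,z')|}{|z-z'|^\alpha+h}<\infty .$$

We couple $\pi$ and $\pi'$ optimally. The martingale property, (4.7), (4.8) and Jensen's inequality give, for $s\le t\le s+r$,

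$$|u(s,x)-u(s,y)|\le K_h(T-t)^{-\alpha/2}\,\theta_t^{1-\alpha}(5\sqrt\kappa)^\alpha\,(|x-y|^\alpha+h).$$

We average in $t$, using (4.6) and $T-t\ge(T-s)/2$. If $\alpha\le c_0/(8\kappa)$, the quotient defining $K_h$ at $(s,x,y)$ is then at most

$$K_h(5\sqrt{2\kappa})^\alpha(1-c_0)^{1-\alpha}\le K_he^{-c_0/4}.$$

When $|x-y|^2>(T-s)/2$, the quotient is at most $2^{\alpha/2}$. Hence $K_h\le2^{\alpha/2}$, and (3.6) follows as $h\to0$.

*The Harnack inequality.* We may take $s=0$ and $u_0:=u(0,x)>0$. Let $X$ be the process from $(0,x)$, and put $d\tilde P=u_0^{-1}u(T,X_T)\,dP$. Then $\operatorname{Ent}(\tilde P|P)\le\log(1/u_0)$. By the martingale property,

$$\tilde P\big(u(t,X_t)\le u_0/2\big)\le1/2,\qquad0\le t\le T. \tag{4.9}$$

Consider a finite-dimensional projection of $X$. By Girsanov's theorem (Theorem III.3.24 of [12]), under $\tilde P$ it has the same matrix $a$ and the drift $b+a\vartheta$, for a predictable $\vartheta$. As in [18],

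$$\tfrac12\tilde E\int_0^T\langle a\vartheta,\vartheta\rangle\,dt\le\operatorname{Ent}(\tilde P|P).$$

To see this, apply $\tilde E[V]\le\operatorname{Ent}(\tilde P|P)+\log E[e^V]$ to the logarithm of the exponential martingale of $\int\vartheta1_{\{|\vartheta|\le k\}}dM$, and let $k\to\infty$. By (2.5), it follows that

$$\tilde E\int_0^T|b+a\vartheta|^2dt\le2\kappa+16\kappa\log(1/u_0).$$

Let $S$ be uniform on $[T/2,T]$. Proposition 1, applied to every projection, shows that the law of $(S,X_S)$ under $\tilde P$ has entropy at most $24\kappa+128\kappa\log(1/u_0)$ relative to $\bar\gamma^x$. For $G=\{u>u_0/2\}$, (2.4) and (4.9) give

$$\bar\gamma^x(G)\ge e^{-50\kappa}u_0^{256\kappa}.$$

Finally we use the process from $(0,y)$, with its law $\bar\mu^y$ at time $S$. By (2.2) and (3.3),

$$u(0,y)\ge\frac{u_0}2\bar\mu^y(G)\ge\frac{u_0}2\Big(\frac12e^{-2|x-y|^2/T}\,\bar\gamma^x(G)^2\Big)^N\ge e^{-q(1+|x-y|^2/T)}u_0^q$$

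for every $q\ge600\kappa N$. This is (3.7). □

### 4.5 Proof of Theorem 3

By (2.6), $I\le a\le(1+\delta)I$ implies $\mathcal D(a)\le\delta^2d/2$. The lower bound therefore follows from Theorem 2.

For the upper bound we use a homogeneous function of small degree, as Safonov (1987) [23] did in dimension three with a large ellipticity ratio. Let $d=2n\ge4$, $x=(x',x'')\in\mathbb R^n\times\mathbb R^n$ and $K=1+\delta$. Choose $k\in C_b^\infty$, with values in $[1,K]$ and depending only on $(|x'|,|x''|)$, such that

$$k=1\ \text{ if }|x'|\le|x''|,\qquad k=K\ \text{ if }|x|\ge1\text{ and }|x'|^2\ge\sqrt K|x''|^2 .$$

Put

$$a(x)=\operatorname{diag}\big(k(x',x'')I_n,\ k(x'',x')I_n\big),\qquad f(x)=\operatorname{sgn}(|x'|-|x''|).$$

The function $P_tf$ is invariant under rotations of each block and odd under exchange of the blocks. So it vanishes on the cone $\{|x'|=|x''|\}$. By the strong Markov property, for $|x'|>|x''|$ it equals the probability of avoiding that cone up to time $t$.

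In the coordinates $y=(x'/\sqrt K,x'')$, the diffusion is a standard Brownian motion until its exit time $\tau$ from

$$\Omega=\{|y|>1,\ \zeta(y)>-\zeta_0\},\qquad\zeta(y)=\frac{|y'|^2-|y''|^2}{|y|^2},\qquad\zeta_0=\frac{\sqrt K-1}{\sqrt K+1}\ge\frac\delta6 .$$

Hence $P_tf(x)\ge P(\tau>t)$ for $y\in\Omega$.

Let $\Lambda$ and $\Phi>0$ be the first Dirichlet eigenvalue and eigenfunction of $\{\zeta>-\zeta_0\}$ in the unit sphere. Define $\beta>0$ by $\beta(\beta+d-2)=\Lambda$. Then

$$v(y)=(|y|^\beta-|y|^{2-d-\beta})\,\Phi(y/|y|)$$

is positive and harmonic in $\Omega$, and vanishes on $\partial\Omega$. For fixed $y\in\Omega$ and any $r>1$, optional stopping and Hölder's inequality give

$$v(y)=E[v(y+B_t);\tau>t]\le C_{y,r,d,\delta}\,t^{\beta/2}P(\tau>t)^{1/r},\qquad t\ge1 .$$

On the other hand, (3.8) and $P_tf(0)=0$ imply $P(\tau>t)=O(t^{-\alpha/2})$. Letting $t\to\infty$ and then $r\downarrow1$ gives $\alpha^*\le\beta$.

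It remains to bound $\beta$. On the sphere, $\zeta$ is $2$-Lipschitz and symmetrically distributed. By Lévy's inequality [17], the set $\{\zeta<-\zeta_0/2\}$ has normalized measure at most $e^{-w}$, where $w=(d-2)\zeta_0^2/32$. The test function $\min\{1,2(\zeta+\zeta_0)_+/\zeta_0\}$ gives $\Lambda\le32\zeta_0^{-2}e^{-w}$. Therefore

$$\alpha^*\le\frac{\Lambda}{d-2}\le\frac{e^{-w}}{w}.$$

For odd $d$ we add an independent Brownian coordinate. In either case $w\ge c\delta^2d$ with $c=1/5000$. This proves the upper bound when $c\delta^2d\ge1$. In the remaining cases it follows from $\alpha^*\le1$. □

## 5 Examples

### 5.1 Stochastic evolution equations with measurable noise coefficient

Consider in $\ell^2$ the equation

$$dX_t=(-AX_t+b(X_t))\,dt+\sigma(X_t)\,dW_t,$$

with $A$ as in Section 2.1 and $W$ cylindrical. For example, $A$ may be the Dirichlet operator $-\partial_x^2$ on an interval. Suppose that $b$ and $\sigma$ are Borel, $b$ is bounded, $\sigma\sigma^*\ge\lambda I>0$, and $\sup_x\|\sigma\sigma^*(x)-I\|_{HS}<\infty$.

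By (2.6), Theorem 2 applies to every measurable Markov family of solutions. Its semigroup $P_T$ maps bounded Borel functions to Hölder functions. Applying (3.7) to the indicators of the sets $\{f>z\}$ and integrating in $z$ gives a Harnack inequality of Wang's type:

$$P_Tf(x)\le2e^{1+|x-y|^2/T}\big(P_Tf^{2q}(y)\big)^{1/(2q)},\qquad f\ge0 .$$

In particular, the transition probabilities at time $T$ are mutually equivalent. We make no claim on existence or uniqueness of solutions. Noise acting by pointwise multiplication is in general not covered by the Hilbert–Schmidt condition.

### 5.2 Bellman and Isaacs equations

Let $d<\infty$, and let $0\le u\le1$ be a classical solution of

$$\partial_tu-\langle Ax,Du\rangle+\sup_i\inf_j\Big\{\tfrac12\operatorname{tr}(a_{ij}D^2u)+\langle b_{ij},Du\rangle\Big\}=0.$$

Here $i,j$ index the controls. Suppose that every pair $(a_{ij},b_{ij})(t,x)$ lies in the compact convex set $\{\mathcal D(a)\le\kappa,\ T|b|^2\le\kappa\}$.

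At each point, the sup-inf lies between the minimum and the maximum of the bracket over this set. It is therefore attained by a Borel choice of $(a,b)$ in the set. Thus $u$ solves (3.5), and (3.6) and (3.7) hold.

### 5.3 Spatial approximation on a cube

Let $d<\infty$, $\varepsilon\in(0,1)$ and $k=\lceil\varepsilon^{-2/\alpha}/T\rceil$. Let $\mathcal V$ be the span of the functions $\prod_j\cos(\pi n_jx_j)$ with $\sum_jn_j^2\le k$. Then $\dim\mathcal V\le(d+1)^k$, and every solution $0\le u\le1$ satisfies

$$\operatorname{dist}_{L^2([0,1]^d)}(u(0,\cdot),\mathcal V)\le2\varepsilon .$$

Indeed, by (3.6), the inf-convolution of $u(0,\cdot)$ with $\Lambda|\cdot|$, where $\Lambda=\varepsilon^{1-1/\alpha}\sqrt{2/T}$, is uniformly within $\varepsilon$ of $u(0,\cdot)$. It is $\Lambda$-Lipschitz, so by Parseval's identity its distance from $\mathcal V$ is at most $\Lambda/(\pi\sqrt k)\le\varepsilon$.

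Thus, at fixed accuracy, a single space of dimension polynomial in $d$ serves all these equations and payoffs. The degree depends on $\varepsilon$, so this is weaker than a bound polynomial in both $d$ and $1/\varepsilon$. On the other hand, it requires no network representation of the data.

## 6 Conclusion

We proved that a uniformly elliptic Kolmogorov PDE smooths bounded data uniformly in the dimension when its diffusion matrix stays at a bounded Hilbert–Schmidt distance from the identity and its drift is as in Assumption 1. The coefficients need only be measurable, and the distance need not be small. Among matrices between $I$ and $(1+\delta)I$, the curse of dimensionality appears exactly when $\delta^2d$ becomes unbounded.

Two questions remain open. The bounds in Theorem 3 leave a gap between one and two exponentials. Also, we do not know whether the weight in Theorem 1 has a dimension-free moment of some order greater than one.
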